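# Quantile Regression with Censored Selection and an Unrestricted Gaussian Copula Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile selection models usually take the copula parameter to be constant, or a parametric function of the controls. We determine the cost of dropping this restriction in a version of the sparse censored selection model of Zhang, Chen and Feng (2025). The copula is Gaussian. Its correlation is bounded away from $\pm1$ and is otherwise an arbitrary function of $p$ sub-Gaussian controls. Conditional quantiles are linear, $s$-sparse and bi-Lipschitz on fixed intervals of levels and unrestricted elsewhere, which permits top-coding. Let $\pi_0$ be the participation probability that the model guarantees, and let $\alpha<1/2$ be the mass of the larger unrestricted tail of the outcome. The latent quantile coefficients can be estimated at the oracle rate $r_n=\sqrt{s\log(ep/s)/n}$ if and only if $\pi_0>\alpha$. When $\pi_0<\alpha$, the minimax rate is $r_n^{1-\Theta(1/\log\log(1/r_n))}$. The upper bounds are attained by iterative hard-thresholding, without estimating the correlation. The moment conditions come from a wave equation that every Gaussian copula satisfies.

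**Keywords:** selection, quantile regression, heterogeneous copula, minimax lower bound

**JEL Codes:** C14, C31, C34

# 1 Introduction

Wages are observed only for people who work, and there is little reason for the link between unobserved earning ability and labor supply to be the same for everyone. Its strength, and even its sign, may change with occupation, region or family status. With a few discrete controls, one can fit a copula in each cell. With many controls, the copula parameter becomes an unknown function of a high-dimensional vector.

Zhang, Chen and Feng (2025), henceforth ZCF, study quantile regression with many controls when the selection variable, such as hours worked, is censored at zero. They estimate a copula parameter $\rho_0$ and use it to relabel the quantile levels of the selected sample. Dependence of $\rho_0$ on the controls is set aside after their equation (2.2). They give a uniform rate of order $\sqrt{s\log(np)/n}$ for the selection coefficients and treat the outcome equation along the same lines.

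This paper asks whether such a rate survives when $\rho_0(x)$ has no smoothness, sparsity or index structure. We answer the question for the Gaussian copula with $|\rho_0(x)|\le\bar\rho<1$, under the regularity conditions of Section 3. Outcome quantiles are modeled at levels in $[\underline u,\bar u]$, an interval around the median. Selection quantiles are modeled at levels in $[\underline v,\bar v]$ with $\bar v>1/2$, where they are assumed uncensored for all $x$. Put
$$
\pi_0=1-\underline v,\qquad \alpha=\max\{\underline u,1-\bar u\},\qquad r_n=\sqrt{s\log(ep/s)/n},\qquad \ell_n=\log(1/r_n).
$$
As $r_n\to0$, the minimax $\ell_2$ risk for the latent outcome coefficients behaves as follows.

| Participation | Minimax risk |
|---|---|
| $\pi_0>\alpha$ | of order $r_n$ |
| $\pi_0=\alpha$ | of larger order than $r_n$, and at most $r_n\exp(C\ell_n/\log\ell_n)$ |
| $\pi_0<\alpha$ | between $r_n\exp(c\ell_n/\log\ell_n)$ and $r_n\exp(C\ell_n/\log\ell_n)$ |

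For example, if wage quantiles are modeled from the 10th to the 90th percentile, a guaranteed participation rate above 10% makes arbitrary heterogeneity costless in rate. Below the threshold, the loss exceeds every power of $\ell_n$. The results also cover fixed $p$, where $r_n\asymp n^{-1/2}$.

The threshold comes from perfect dependence. If $\rho=1$, the participants are the top $\pi_0$ of the wage distribution. When $\pi_0\le1-\bar u$, they all lie in the unmodeled upper tail, and adding a few such people looks like rescaling the wage distribution function. The model excludes $\rho=1$, but differences of mixtures of admissible correlations can imitate it. The lower bound quantifies this imitation.

### 1.1 Literature review

The copula approach to quantile selection is due to Arellano and Bonhomme (2017). Chen et al. (2024) adapt it to censored selection with a finite-dimensional copula parameter, and ZCF add many controls using the methods of Belloni and Chernozhukov (2011). Pereda-Fernández (2022) allows the copula to differ across demographic groups. Fernández-Val and Hong (2026) let a local Gaussian correlation vary with the levels of both variables and with a linear index of the controls, and they rely on exclusion restrictions. Fernández-Val et al. (2024) need no parametric copula, but without an instrument they identify effects in the selected population. Song (2026) derives minimax rates in the parametric Gaussian model with binary selection and constant correlation.

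The closest earlier result we know is the symmetric trimming estimator of Honoré et al. (1997). It allows any conditional error law that is symmetric about the origin, and hence any $\rho_0(x)$ under joint normality. It estimates a location coefficient from individuals whose participation probability exceeds one half. We recover a range of quantiles, allow asymmetric margins and participation below one half, and prove lower bounds. We are not aware of an earlier minimax result for this problem.

Several of our tools have precedents. Moments that remove a nuisance parameter exactly are the subject of functional differencing (Bonhomme (2012), Bonhomme et al. (2026)). Hermite expansions of Gaussian mixtures are studied by Sarmanov and Bratoeva (1967), and the wave equation for kernels of this type appears in Bakry and Huet (2008). Hard-thresholding at an enlarged sparsity level follows Jain et al. (2014). Balancing extrapolation error against noise is treated by Demanet and Townsend (2019).

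### 1.2 Plan of this paper

Section 2 presents the model, the moment conditions and the estimator. Section 3 states the upper and lower bounds. Appendices A and B contain the proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the total variation norm of a measure. The number of nonzero entries of $b$ is $\|b\|_0$, and $\|b\|_{(m)}=\max_{|I|\le m}\|b_I\|$. The sample mean is $\mathbb E_n$, and $\delta_w$ is the point mass at $w$. The standard normal distribution function and density are $\Phi$ and $\phi$. Levels $u,v$ are identified with their scores $t=\Phi^{-1}(u)$ and $z=\Phi^{-1}(v)$, for both functions and measures. Constants $c,C>0$ may change between lines. They never depend on $n,p,s$ or on the particular distribution in the model.

# 2 The estimator

### 2.1 Censored selection with heterogeneous dependence

We observe $n$ independent copies of $(X,Y_1,Y_2)$, where $X\in\mathbb R^p$ and
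$$
Y_1^*=q_1(X,U),\quad Y_2^*=q_2(X,V),\quad Y_2=\max\{Y_2^*,0\},\quad Y_1=1\{Y_2^*>0\}Y_1^*. \tag{2.1}
$$
The functions $q_j(x,\cdot)$ are nondecreasing. Fix intervals $\mathcal U=[\underline u,\bar u]$ and $\mathcal V=[\underline v,\bar v]$ in $(0,1)$, with $\underline u<1/2<\bar u$ and $\bar v>\max\{\underline v,1/2\}$. Almost surely,
$$
q_1(X,u)=X'\beta_0(u)\ \text{ for }u\in\mathcal U,\qquad q_2(X,v)=X'\gamma_0(v)\ge0\ \text{ for }v\in\mathcal V. \tag{2.2}
$$
No exclusion restriction is imposed.

**Assumption 1.** *For a fixed $\bar\rho\in(0,1)$, there is a random variable $R$ with $|R|\le\bar\rho$ such that, given $(X,R)$, the distribution function of $(U,V)$ is the Gaussian copula $C_R$.*

The joint law of $(X,R)$ is otherwise free. The assumption covers $R=\rho_0(X)$ for any measurable $\rho_0$ bounded by $\bar\rho$, as well as unobserved heterogeneity.

Let $h_k$ be the Hermite polynomials that are orthonormal under $\phi$, and put $e_k(t)=\int_t^\infty h_k\phi$. Then $|e_k|\le1$, $e_0=1-\Phi$, and $e_k=\phi h_{k-1}/\sqrt k$ for $k\ge1$. Define
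$$
W_\rho(u,v)=C_\rho(u,v)-uv,\qquad S_\rho(u,v)=u(1-v)-W_\rho(u,v),
$$
so that $S_\rho(u,v)$ is the probability of $\{U\le u,V>v\}$ when $R=\rho$. Integrating Mehler's expansion $\sum_k\rho^kh_k(t)h_k(z)$ of the copula density gives
$$
W_\rho=\sum_{k\ge1}\rho^ke_k(t)e_k(z),\qquad \partial_uS_\rho=\sum_{k\ge0}\rho^kh_k(t)e_k(z). \tag{2.3}
$$
The operator $\mathcal Ay=y''+ty'$ satisfies $\mathcal Ae_k=-ke_k$. Hence the following identities hold whatever the value of $\rho$:
$$
\mathcal A_tW_\rho=\mathcal A_zW_\rho,\qquad W_\rho(u,v)=W_\rho(v,u)=W_\rho(1-v,1-u). \tag{2.4}
$$
The first is a wave equation, and it can be used on any rectangle of levels. The two reflections can be used only if the rectangle meets the corresponding diagonals.

*Remark* 2.1. A constant copula parameter cannot stand in for a heterogeneous one. Suppose that $R$ is independent of $X$, and that $ES_R(u,v)=S_\rho(u,v)$ for one $v\ne1/2$ and all $u$ in an interval. By (2.3) and Lemma A.1(ii), $ER=\rho$ and $ER^2=\rho^2$. Thus $R$ is constant.

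Let $\mathcal U_0,\mathcal V_0\subset(0,1)$ be compact intervals of positive length. We say that they *cross both diagonals* if $\mathcal U_0\cap\mathcal V_0$ and $\mathcal U_0\cap(1-\mathcal V_0)$ have nonempty interiors. For a finite signed measure $\mu$ on $\mathcal U_0\times\mathcal V_0$ and a measurable $T:\mathcal U_0\to[0,1]$, let
$$
\Psi_\rho(\mu,T)=\int\{S_\rho(T(u'),v)-u'(1-v)\}\,\mu(du',dv),\qquad \Delta(u)=T(u)-u.
$$
Here $T(u)$ will be the true rank of a candidate $u$-quantile. Without selection, the quantile regression moment has conditional mean $\Delta(u)$. The next result reproduces this mean from the selected sample, for all $\rho$ at once.

**Proposition 2.1.** *For each $\eta>0$ there is $M\ge1$ such that the following hold for every $u\in\mathcal U_0$. The inequalities are valid for all $|\rho|\le\bar\rho$ and all $T$, and the measures depend on neither.*

*(i) There is $\mu_u$ with $\|\mu_u\|\le M$ and $|\Psi_\rho(\mu_u,T)-\Delta(u)|\le\eta$.*

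*(ii) If $\mathcal U_0,\mathcal V_0$ cross both diagonals, there are $\mu_u$ with $\|\mu_u\|\le M$ and a probability measure $\omega_u$ on $\mathcal U_0$ such that*
$$
|\Psi_\rho(\mu_u,T)-\Delta(u)|\le\int(\eta|\Delta|+M\Delta^2)\,d\omega_u. \tag{2.5}
$$

*(iii) Without the crossing condition, for every integer $k\ge2$ there are $\mu_u$ with $\|\mu_u\|\le M^k$ and a probability measure $\omega_u$ such that (2.5) holds with $M^k/\sqrt{k!}$ added on the right.*

*Proof.* See Section A.1. □

### 2.2 Estimation with many controls

Let the compact interval $\mathcal U_0\subset(\underline u,\bar u)$ contain the levels of interest, and take $\mathcal V_0\subset(\underline v,\bar v)$. When $\pi_0>\alpha$, the interval $(\underline u,\bar u)$ meets both $(\underline v,\bar v)$ and $(1-\bar v,1-\underline v)$. In that case we enlarge $\mathcal U_0$ and $\mathcal V_0$, within these open intervals, until they cross both diagonals.

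Suppose that the coefficient vectors have at most $s$ nonzero entries and norm at most $K$. Let $\tau,\vartheta$ be the constants of Lemma 3.1, and set $m=\lceil s/\vartheta^2\rceil$. The map $\Pi$ keeps the $\min\{m,p\}$ entries of a vector that are largest in absolute value, and then projects onto the ball of radius $K$.

Divide each of $\mathcal U_0$ and $\mathcal V_0$ into $n$ equal cells. Coefficient paths are updated simultaneously at the midpoints and are constant on cells. Each step below runs for $\lceil\vartheta^{-1}\log n\rceil$ iterations.

**Step 1: Selection equation.** Starting from zero, iterate
$$
g(v)\leftarrow\Pi\big(g(v)-\tau\,\mathbb E_n[X(1\{Y_2\le X'g(v)\}-v)]\big),
$$
and call the result $\hat\gamma$.

**Step 2: Pilot for the outcome equation.** Starting from zero, iterate $b(u)\leftarrow\Pi(b(u)-\tau\hat G_u(b))$, where
$$
\hat G_u(b)=\int\mathbb E_n\Big[X\big(1\{Y_1\le X'b(u'),\ Y_2>\max(X'\hat\gamma(v),0)\}-u'(1-v)\big)\Big]\mu_u(du',dv). \tag{2.6}
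$$
The measures are those of Proposition 2.1(i), with accuracy $\eta_0$.

**Step 3: Final estimate.** Continue from the pilot, using the measures of Proposition 2.1(ii) with accuracy $\eta$. If $\pi_0\le\alpha$, use part (iii) instead, with the least $k\ge2$ such that $1/\sqrt{k!}\le r_n$. Call the result $\hat\beta$.

*Remark* 2.2. The constants $\eta_0$ and $\eta$ are fixed in Section A.2. The cell masses of $\mu_u$ do not depend on the data. Given these masses, the number of arithmetic operations is polynomial in $n$ and $p$. The measures involve finitely many test functions obtained from a density argument, so our constants are not explicit and may be large.

# 3 Asymptotic Results

Fix $K\ge10$, and let $2\le s\le p$.

**Assumption 2.** *Model (2.1)–(2.2) holds. For $u\in\mathcal U$ and $v\in\mathcal V$, the vectors $\beta_0(u)$ and $\gamma_0(v)$ have at most $s$ nonzero entries and norm at most $K$. Almost surely, all difference quotients of $X'\beta_0(\cdot)$ on $\mathcal U$ and of $X'\gamma_0(\cdot)$ on $\mathcal V$ lie in $[1/K,K]$.*

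This bounds the conditional densities at the modeled quantiles, and it implies $P(Y_2>0\mid X)\ge\pi_0$. The supports of the coefficient vectors may change with the level.

**Assumption 3.** *Every unit vector $a$ satisfies $E(a'X)^2\ge1/K$ and $E\exp\{(a'X)^2/K^2\}\le2$.*

Let $F_j(\cdot\mid x)$ be the conditional distribution function of $Y_j^*$. The first lemma describes one iteration, and the second controls the sampling error.

**Lemma 3.1** (Contraction)**.** *Under Assumptions 1–3, there are constants $\tau>0$ and $\vartheta\in(0,1/4)$ such that, for all $u\in\mathcal U_0$, $\|b\|\le K$ and $G\in\mathbb R^p$,*
$$
\|\Pi(b-\tau G)-\beta_0(u)\|\le(1-3\vartheta)\|b-\beta_0(u)\|+2\tau\big\|G-E[X(F_1(X'b\mid X)-u)]\big\|_{(2m)}.
$$
*The same holds for $\gamma_0(v)$, $v\in\mathcal V_0$, with the conditional distribution function of $Y_2$ in place of $F_1$.*

*Proof.* See Section B.1. □

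**Lemma 3.2** (Empirical error)**.** *Let $Z_n=\sup_A\|(\mathbb E_n-E)[X1_A]\|_{(2m)}$. Here $A$ ranges over the sure event and the events $\{Y_2\le X'g\}$ and $\{Y_1\le X'b,\ Y_2>\max(X'g,0)\}$ with $\|b\|_0,\|g\|_0\le m$. Under Assumption 3, $EZ_n\le Cr_n$ whenever $r_n\le1$.*

*Proof.* See Section B.2. □

**Theorem 3.1** (Convergence rate)**.** *Let Assumptions 1–3 hold, and let $r_n$ be smaller than a suitable constant. Then*
$$
E\sup_{u\in\mathcal U_0}\|\hat\beta(u)-\beta_0(u)\|\le
\begin{cases}
Cr_n&\text{if }\pi_0>\alpha,\\
r_n\exp(C\ell_n/\log\ell_n)&\text{if }\pi_0\le\alpha.
\end{cases}
$$

*Proof.* See Section A.2. □

The lower bounds hold at a single level and without unobserved heterogeneity. Let $\mathcal P$ be the class of models that satisfy Assumptions 1–3 with $R=\rho_0(X)$ for some measurable $\rho_0$. Fix $u\in\mathcal U$, and define
$$
\mathcal R_n=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E_P\|\tilde\beta-\beta_0(u)\|,
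$$
where the infimum is over all estimators.

**Theorem 3.2** (Lower bounds)**.** *Let $r_n$ be smaller than a suitable constant.*

*(i) In all cases, $\mathcal R_n\ge cr_n$.*

*(ii) If $\pi_0=\alpha$, then $\mathcal R_n/r_n\to\infty$ as $r_n\to0$.*

*(iii) If $\pi_0<\alpha$, then $\mathcal R_n\ge r_n\exp(c\ell_n/\log\ell_n)$.*

*Proof.* See Section A.3. □

*Remark* 3.1. In the least favorable models, participation has probability exactly $\pi_0$, the outcome is top- and bottom-coded, and the selection variable is top-coded. Parts (ii) and (iii) therefore use the freedom left outside $\mathcal U$ and $\mathcal V$. ZCF write the linear model at all levels, although they estimate it only on a compact set. Suppose that the outcome conditions of Assumption 2 hold on every compact interval $\mathcal U$, with $K$ depending on the interval. One can then choose $\alpha<\pi_0$, and Theorem 3.1 gives the oracle rate for any fixed $\pi_0>0$.

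# Conclusions

Under Assumptions 1–3, latent quantiles can be recovered without modeling or estimating the Gaussian copula parameter. The oracle rate is attainable exactly when guaranteed participation exceeds the mass of each unmodeled outcome tail. Below this threshold, we determine the minimax rate up to a constant in the exponent of the loss. That constant remains open, as does the exact rate at $\pi_0=\alpha$. Our argument uses the wave equation in (2.4), so it does not cover the Frank family in the application of ZCF.

# Appendix A Proofs of the Proposition and Theorems

We use two standard bounds. Cramér's inequality states that $|h_k(t)|\le1.09\,e^{t^2/4}$ for all $k$ and $t$ (Abramowitz and Stegun (1964), 22.14.17). Next, let $L_1,\dots,L_k$ be the Lagrange polynomials of $k\ge2$ equally spaced nodes spanning an interval of length $l$. If $x$ is within distance $d$ of every node, then
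$$
\sum_i|L_i(x)|\le\sum_i\frac{\{d(k-1)/l\}^{k-1}}{(i-1)!\,(k-i)!}\le(2ed/l)^{k-1}. \tag{A.1}
$$

**Lemma A.1.** *Let $f=\sum_{j\ge0}a_je_j$, where $|a_j|\le Ar^j$ and $0<r<1$.*

*(i) For $k\ge1$, $\sup|f^{(k)}|\le A\sqrt{(k-1)!}\,(1-r)^{-k}$.*

*(ii) If $f$ vanishes on an open interval, then all $a_j$ are zero.*

*(iii) For each $j\ge0$, $\eta>0$ and open interval $I$, there is $\varphi\in C_c^\infty(I)$ such that the numbers $c_k=\int\varphi e_k\,dz$ satisfy*
$$
\sum_{k\ge0}(1+k)\bar\rho^k\,|c_k-1\{k=j\}|\le\eta.
$$

*Proof.* See Section B.3. □

### A.1 Proof of Proposition 2.1

Lemma A.1(iii) is always applied with $I$ the interior of $\Phi^{-1}(\mathcal V_0)$.

**Part (i).** Take $\varphi$ for $j=0$, and let $\mu_u=\delta_u\otimes\varphi\,dz$. By (2.3),
$$
\Psi_\rho(\mu_u,T)=c_0\Delta(u)-\sum_{k\ge1}\rho^kc_k\,e_k(\Phi^{-1}(T(u))).
$$
Since $|\Delta|\le1$ and $|e_k|\le1$, this is within $\eta$ of $\Delta(u)$.

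**Part (ii).** Call $\mu$ *exact* if $\int W_\rho\,d\mu=0$ for all $|\rho|\le\bar\rho$. Its Jacobian is the signed measure on $\mathcal U_0$ given by $J^\mu_\rho(A)=\int_{A\times\mathcal V_0}\partial_uS_\rho\,d\mu$.

The function $S_\rho$ is 1-Lipschitz in $u$, and $\partial_u^2S_\rho$ is uniformly bounded near $\mathcal U_0$. Taylor's theorem for small $|\Delta|$, and the Lipschitz bound otherwise, give for exact $\mu$
$$
\Big|\Psi_\rho(\mu,T)-\int\Delta\,dJ_\rho^\mu\Big|\le C\int\Delta(u')^2\,|\mu|(du',dv). \tag{A.2}
$$

Let $\mathcal J$ be the set of families $(J_\rho)_{|\rho|\le\bar\rho}$ of finite signed measures on $\mathcal U_0$ with the following property. For every $\eta>0$ there are an exact $\mu$ and a probability measure $\omega$ such that $|J_\rho^\mu-J_\rho|\le\eta\omega$, as measures, for all $\rho$. This is a vector space, and it is closed under the same type of approximation.

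It suffices to show that the constant family $\delta_u$ belongs to $\mathcal J$, with $\|\mu\|$ bounded uniformly in $u$ for each $\eta$. Indeed, (2.5) then follows from (A.2) by using accuracy $\eta/2$ and letting $\omega_u$ be the average of $\omega$ and the normalized first marginal of $|\mu|$.

*Step 1: The wave equation.* Let $\mathcal N_j$ be the two-dimensional solution space of $(\mathcal A+j)y=0$. We claim that for a finite signed measure $\kappa$ on $\mathcal U_0$,
$$
\int y\,d\kappa=0\ \text{ for all }y\in\mathcal N_j\quad\Longrightarrow\quad(\rho^jh_j\kappa)_\rho\in\mathcal J. \tag{A.3}
$$
Write $\Phi^{-1}(\mathcal U_0)=[t_-,t_+]$. By variation of constants, every $y\in C^2[t_-,t_+]$ is an element of $\mathcal N_j$ plus $\int_{t_-}^t\Gamma_j(t,t')(\mathcal A+j)y(t')\,dt'$, where $\Gamma_j$ is a fixed continuous kernel. Put $f(t')=\int_{t\ge t'}\Gamma_j(t,t')\,\kappa(dt)$. Then
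$$
\int y\,d\kappa=\int_{t_-}^{t_+}f\,(\mathcal A+j)y\,dt,\qquad \sup|f|\le C_j\|\kappa\|. \tag{A.4}
$$
Take $\varphi$ from Lemma A.1(iii) with index $j$ and accuracy $\eta'$, and set
$$
\mu=\kappa\otimes\varphi\,dz-f\,dt\otimes\{\varphi''-(z\varphi)'+j\varphi\}\,dz.
$$
Integration by parts in $z$, followed by (A.4), gives
$$
\int e_k(t)e_k(z)\,d\mu=c_k\Big\{\int e_k\,d\kappa-(j-k)\int fe_k\,dt\Big\}=0.
$$
So $\mu$ is exact. By (2.3),
$$
J^\mu_\rho=\sum_{k\ge0}\rho^kc_kh_k\,\{\kappa-(j-k)f\,dt\}.
$$
Cramér's inequality now yields $|J_\rho^\mu-\rho^jh_j\kappa|\le C_j\eta'(|\kappa|+|f|\,dt)$, which proves (A.3). For fixed $j$ and accuracy, one $\varphi$ serves all $\kappa$ in a norm-bounded set, so $\|\mu\|$ is bounded on that set.

*Step 2: Point masses.* Call $w\in\mathcal U_0$ *generic* if its score is not a zero of any $h_j$. All but countably many points are generic. We claim that
$$
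(\psi(\rho)\delta_w)_\rho\in\mathcal J\quad\text{for generic }w\text{ and continuous }\psi\text{ with }\psi(0)=0. \tag{A.5}
$$
The function $e^{-t^2/4}h_j$ solves $g''+(j+\frac12-\frac{t^2}4)g=0$. For $y\in\mathcal N_j$, the function $e^{t^2/4}y$ solves the same equation with $j-\frac12$ in place of $j+\frac12$.

By Sturm comparison with a sine function, there is $j_0\ge1$ such that for $j\ge j_0$ the polynomial $h_j$ has two consecutive zeros $t_1<t_2$ in $[t_-,t_+]$. No nonzero $y\in\mathcal N_j$ vanishes at both, because Sturm comparison would then place a zero of $h_j$ strictly between them. The evaluations at $t_1$ and $t_2$ therefore span the dual of $\mathcal N_j$.

Hence some $\kappa=\delta_w-a_1\delta_{\Phi(t_1)}-a_2\delta_{\Phi(t_2)}$ annihilates $\mathcal N_j$. Since $h_j\kappa$ is a nonzero multiple of $\delta_w$, (A.3) gives $(\rho^j\delta_w)_\rho\in\mathcal J$ for all $j\ge j_0$. By the Stone–Weierstrass theorem, these powers span a dense subspace of the continuous functions on $[-\bar\rho,\bar\rho]$ that vanish at zero. This proves (A.5).

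*Step 3: The reflections.* The crossing condition provides generic points $u_1<u_2$ and $u_3<u_4$ in $\mathcal U_0$ with $1-u_1,1-u_2,u_3,u_4\in\mathcal V_0$. By (2.4), the measures
$$
\delta_{(u_1,1-u_2)}-\delta_{(u_2,1-u_1)}\qquad\text{and}\qquad\delta_{(u_3,u_4)}-\delta_{(u_4,u_3)}
$$
are exact. Since $\partial_uS_0=1-v$, their Jacobians at $\rho=0$ are
$$
\kappa_-=u_2\delta_{u_1}-u_1\delta_{u_2},\qquad\kappa_+=(1-u_4)\delta_{u_3}-(1-u_3)\delta_{u_4}.
$$
Their Jacobians at general $\rho$ differ from these by sums of families of the form (A.5). So the constant families $\kappa_-$ and $\kappa_+$ belong to $\mathcal J$.

As functions of the level, the elements of $\mathcal N_0$ are spanned by $u'$ and $1-u'$. The measure $\kappa_-$ integrates these to $0$ and $u_2-u_1$, and $\kappa_+$ integrates them to $u_3-u_4$ and $0$. Thus
$$
\delta_u-\frac{1-u}{u_2-u_1}\,\kappa_--\frac{u}{u_3-u_4}\,\kappa_+
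$$
annihilates $\mathcal N_0$, and its norm is bounded in $u$. By (A.3) with $j=0$, it belongs to $\mathcal J$. So does $\delta_u$, with the required uniformity.

**Part (iii).** Choose a compact interval $\mathcal V_1\subset(0,1)$ containing $\mathcal V_0$, $\mathcal U_0$ and $1-\mathcal U_0$. Part (ii) gives a measure $\tilde\mu_u$ on $\mathcal U_0\times\mathcal V_1$. Take equally spaced nodes $z_1,\dots,z_k$ spanning $\Phi^{-1}(\mathcal V_0)$, and define $\mu_u$ by
$$
\int g\,d\mu_u=\int\sum_{i=1}^kL_i(z)\,g(u',z_i)\,\tilde\mu_u(du',dz).
$$
By (A.1), $\|\mu_u\|\le C^k\|\tilde\mu_u\|$.

For fixed $u'$, the integrand of $\Psi_\rho$ has the form $\sum_ja_je_j(z)$ with $|a_j|\le\bar\rho^j$. By Lemma A.1(i) and the Lagrange remainder formula, its interpolation error on $\Phi^{-1}(\mathcal V_1)$ is at most $C^k/\sqrt{k!}$. Therefore
$$
|\Psi_\rho(\mu_u,T)-\Psi_\rho(\tilde\mu_u,T)|\le C^k\|\tilde\mu_u\|/\sqrt{k!}.
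$$
Enlarging $M$ by a factor independent of $k$ completes the proof. □

### A.2 Proof of Theorem 3.1

Put $Z=Z_n+r_n$, and note that $Z\ge1/n$. Assumptions 2 and 3 make $\beta_0$ and $\gamma_0$ Lipschitz with constant $K^{3/2}$. Extending a path from midpoints to cells therefore adds at most $C/n$ to its error. Iterating Lemma 3.1 in Step 1 gives
$$
\sup_{v\in\mathcal V_0}\|\hat\gamma(v)-\gamma_0(v)\|\le CZ. \tag{A.6}
$$

Let $b$ be an iterate in Step 2 or 3, and let $d=\sup_{u\in\mathcal U_0}\|b(u)-\beta_0(u)\|$. Put $T_x(u)=F_1(x'b(u)\mid x)$ and $\Delta_x(u)=T_x(u)-u$. In the next two paragraphs, expectations are over a new observation, with $b$ and $\hat\gamma$ held fixed.

Replacing $\mathbb E_n$ by $E$ in (2.6) changes $\hat G_u(b)$ by at most $2\|\mu_u\|Z_n$ in $\|\cdot\|_{(2m)}$. Given $(X,R)$, the indicator in (2.6) has mean
$$
S_R\big(T_X(u'),\,F_2(\max(X'\hat\gamma(v),0)\mid X)\big).
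$$
By (B.1) below, the second argument differs from $v$ by at most $C|X'(\hat\gamma(v)-\gamma_0(v))|$. Since $S_\rho$ is 1-Lipschitz in $v$, (A.6) gives
$$
\|\hat G_u(b)-E[X\Psi_R(\mu_u,T_X)]\|_{(2m)}\le C\|\mu_u\|Z.
$$

Again by (B.1) and Assumption 3, every unit vector $a$ and every $u'\in\mathcal U_0$ satisfy
$$
E\{|a'X|\,|\Delta_X(u')|\}\le Cd,\qquad E\{|a'X|\,\Delta_X(u')^2\}\le Cd^2.
$$
Apply Proposition 2.1 for each value of $(X,R)$, and then Lemma 3.1. The error $d^+$ of the next iterate satisfies
$$
\begin{aligned}
d^+&\le(1-3\vartheta)d+C_1(\eta_0+M_0Z)&&\text{in Step 2},\\
d^+&\le(1-3\vartheta)d+C_1(\eta d+Md^2+NZ)&&\text{in Step 3}.
\end{aligned}
$$
Here $M_0$ and $M$ are the constants of Proposition 2.1 for $\eta_0$ and $\eta$. Also $N=M$ if $\pi_0>\alpha$, and $N=M^k$ otherwise. The constant $C_1$ does not depend on $\eta_0$, $\eta$ or $k$.

Choose, in this order,
$$
\eta=\vartheta/C_1,\qquad d_*=\vartheta/(C_1M),\qquad\eta_0=\vartheta d_*/C_1.
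$$
Step 2 ends with $d\le d_*/3+CZ$. Suppose that $NZ\le c$ for a sufficiently small constant $c$. Then Step 3 starts with $d\le d_*$. By induction, all its iterates satisfy
$$
d^+\le(1-\vartheta)d+C_1NZ\le d_*.
$$
The final error is thus at most $CNZ$. If $NZ>c$, the same bound holds because $d\le2K$.

Lemma 3.2 now bounds the expected error by $CNr_n$. When $\pi_0\le\alpha$, Stirling's formula gives $k\le C\ell_n/\log\ell_n$, and the result follows. □

### A.3 Proof of Theorem 3.2

Replacing $(Y_1,U,R)$ by $(-Y_1,1-U,-R)$ exchanges the two tails. We may therefore assume $\alpha=1-\bar u$. Then $\pi_0\le\alpha$ means $\bar u\le\underline v$. We first let $R$ be random given $X$, and remove this randomness in Step 3.

*Step 1: A scalar family.* Let $y_-=\underline u/2$ and $y_+\in(\bar u,(1+\bar u)/2]$. For a smooth function $H$ on $[y_-,y_+]\times\mathcal V$, define the Hilbert norm
$$
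\|H\|_*^2=\iint(\partial_y\partial_vH)^2\,dy\,dv+\int(\partial_yH(y,\bar v))^2\,dy+\sum_{\pm}\Big\{\int(\partial_vH(y_\pm,v))^2\,dv+H(y_\pm,\bar v)^2\Big\}.
$$
For a finitely supported signed measure $\lambda$ on $[0,\bar\rho]$, put
$$
\mathcal E(\lambda)=\Big\|y(1-v)-\int W_\rho(y,v)\,\lambda(d\rho)\Big\|_*.
$$

Let $\bar\varepsilon>0$ be small, with $2\bar\varepsilon\|\lambda\|\le1$. For $|\varepsilon|\le\bar\varepsilon$, the measure $\lambda_\varepsilon=\bar\varepsilon|\lambda|-\varepsilon\lambda$ is nonnegative and has mass at most one. Give $R$ the law $\lambda_\varepsilon+(1-\|\lambda_\varepsilon\|)\delta_0$, and set
$$
Y_1^*=\min\{\max\{(1+\varepsilon)U,\,y_-\},\,y_+\},\qquad Y_2^*=\min\{V,\bar v\}-\underline v.
$$
Let $Q_\varepsilon$ be the law of $(Y_1,Y_2)$, and let $H_\varepsilon(y,v)=P((1+\varepsilon)U\le y,\ V>v)$. Since $W_0=0$,
$$
H_\varepsilon-H_0=-\varepsilon\Big\{y(1-v)-\int W_\rho\,d\lambda\Big\}+\frac{\varepsilon^2y(1-v)}{1+\varepsilon}-\int\Big\{W_\rho\Big(\frac y{1+\varepsilon},v\Big)-W_\rho(y,v)\Big\}d\lambda_\varepsilon.
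$$
The last integrand has $\|\cdot\|_*$-norm at most $C|\varepsilon|$, and $\|\lambda_\varepsilon\|\le2\bar\varepsilon\|\lambda\|$.

Every $Q_\varepsilon$ gives mass $\underline v$ to nonparticipation. On participation, $(Y_1,Y_2+\underline v)$ has a density with respect to $(dy+\delta_{y_-}+\delta_{y_+})\otimes(dv+\delta_{\bar v})$. On the interior, the three edges and the two corners, the densities of $Q_\varepsilon$ and $Q_0$ differ, up to sign, by the six quantities in $\|H_\varepsilon-H_0\|_*$. The density of $Q_0$ is bounded below, because $R=0$ has probability at least one half. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$
\mathrm{KL}(Q_\varepsilon,Q_0)\le C\|H_\varepsilon-H_0\|_*^2\le C\varepsilon^2\{\mathcal E(\lambda)+\bar\varepsilon(1+\|\lambda\|)\}^2. \tag{A.7}
$$
The constants do not depend on $\lambda$ or $y_+$.

*Step 2: Many controls.* We use the Varshamov–Gilbert lemma and its sparse version (Massart (2007), Lemmas 4.7 and 4.10). For any $\sigma>0$, they provide a set $\Theta$ of $(s-1)$-sparse vectors of norm $\sigma$ and first coordinate zero, with pairwise distances at least $c\sigma$, such that $|\Theta|\ge2$ and $\log|\Theta|\ge cnr_n^2$.

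Under a reference law $\nu$, let $X_1=1$ and let the other coordinates be independent and uniform on $[-\sqrt3,\sqrt3]$. Put $\bar\varepsilon=3\sigma\sqrt{\ell_n}$. The uniform coordinates satisfy $Ee^{aX_j}\le e^{a^2/2}$, so $\nu(|X'\theta|>\bar\varepsilon)\le2r_n^4$ for $\theta\in\Theta$.

Define $P_\theta$ by drawing $X$ from $\nu$ conditioned on $|X'\theta|\le\bar\varepsilon$, and then applying Step 1 with $\varepsilon=X'\theta$. Let $\iota$ be the first coordinate vector. Once $\bar\varepsilon$ is small enough that the coding limits do not bind on $\mathcal U$, Assumptions 1 and 2 hold with
$$
\beta_0(u)=u(\iota+\theta),\qquad\gamma_0(v)=(v-\underline v)\iota.
$$
Under $\nu$, every unit vector $a$ has $E(a'X)^2=1$ and $E\exp\{(a'X)^2/100\}\le1.1$. The conditioning removes probability at most $2r_n^4$, so Assumption 3 holds for small $r_n$.

By the chain rule and (A.7),
$$
\mathrm{KL}(P_\theta,\nu\otimes Q_0)\le4r_n^4+C\sigma^2\{\mathcal E(\lambda)+\bar\varepsilon(1+\|\lambda\|)\}^2.
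$$
Suppose that, for a sufficiently small constant $c_1$,
$$
\sigma\{\mathcal E(\lambda)+\bar\varepsilon(1+\|\lambda\|)\}\le c_1r_n. \tag{A.8}
$$
For small $r_n$, the divergences for $n$ observations are then at most $0.01\log|\Theta|$. Apply Fano's inequality, or Pinsker's inequality to two points if $|\Theta|\le3$. Every estimator of $\beta_0(u)$ has error at least $c\sigma$ with probability at least $1/4$ under some $P_\theta$.

*Step 3: Making $R$ a function of $X$.* Under $P_\theta$, the law of $X$ has no atoms. Partition its support into finitely many cells of probability at most $1/(8n^2)$, and draw an independent uniform variable for each cell. Let $\rho_0(x)$ be the conditional quantile function of $R$ given $X=x$, evaluated at the variable for the cell of $x$.

Each realization defines a member of $\mathcal P$ with the same $\beta_0$. Whenever $X_1,\dots,X_n$ lie in distinct cells, the averaged conditional law of the sample equals that under $P_\theta$. The two sample laws are therefore within $1/8$ in total variation. Hence, under the conditions of Steps 1 and 2,
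$$
\mathcal R_n\ge c\sigma,
$$
where neither $c$ nor $c_1$ depends on $\lambda$ or $y_+$.

*Step 4: Choice of $\lambda$.* We use the following lemma, proved in Section B.4.

**Lemma A.2.** *(i) If $\bar u=\underline v$, then for every $\eta>0$ there are $y_+$ and $\lambda$ as in Step 1 with $\mathcal E(\lambda)\le\eta$.*

*(ii) If $\bar u<y_+<\underline v$, there is $c_2>0$ such that, for all large $k$, some $\lambda$ has $\|\lambda\|\le k^{3k}$ and $\mathcal E(\lambda)\le e^{-c_2k}$.*

For part (i) of the theorem, take $\lambda=0$ and let $\sigma$ be a small multiple of $r_n$.

For part (ii), fix $\eta$, take $y_+$ and $\lambda$ from Lemma A.2(i), and set $\sigma=c_1r_n/(2\eta)$. Then $\bar\varepsilon\to0$ as $r_n\to0$, so all the conditions eventually hold. Thus $\liminf\mathcal R_n/r_n\ge c/\eta$, and $\eta$ is arbitrary.

For part (iii), fix $y_+<\underline v$ and use Lemma A.2(ii) with
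$$
k=\lfloor\ell_n/(12\log\ell_n)\rfloor,\qquad\sigma=r_ne^{c_2k/2}.
$$
Then $\|\lambda\|\le r_n^{-1/4}$ and $\bar\varepsilon=r_n^{1-o(1)}$, so $\bar\varepsilon\|\lambda\|\to0$. The left side of (A.8) is at most $r_ne^{-c_2k/2}+r_n^{7/4-o(1)}=o(r_n)$. Hence $\mathcal R_n\ge cr_ne^{c_2k/2}$, which gives the claim. □

# Appendix B Proofs of Lemmas

### B.1 Proof of Lemma 3.1

For $u\in\mathcal U_0$, the function $F_1(\cdot\mid x)$ equals $u$ at $x'\beta_0(u)$. Its difference quotients lie in $[1/K,K]$ within a fixed distance of that point. It is also nondecreasing with values in $[0,1]$. Hence for every $y$ we can write
$$
F_1(y\mid x)-u=w\cdot(y-x'\beta_0(u)),\qquad\frac c{1+|y-x'\beta_0(u)|}\le w\le C. \tag{B.1}
$$
The same holds for $F_2$ at levels in $\mathcal V_0$. It also holds for the conditional distribution function of $Y_2$, because $x'\gamma_0(v)$ is bounded below by a positive constant there.

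Taking $y=X'b$ gives $E[X(F_1(X'b\mid X)-u)]=\Sigma(b-\beta_0(u))$, where $\Sigma=E[wXX']$. For a unit vector $a$, we have $a'\Sigma a\le C$. The Cauchy–Schwarz inequality and $\|b-\beta_0(u)\|\le2K$ give
$$
K^{-2}\le\{E(a'X)^2\}^2\le a'\Sigma a\cdot E[(a'X)^2/w]\le C\,a'\Sigma a.
$$
So there are constants $\tau$ and $\vartheta$ for which $I-\tau\Sigma$ has operator norm at most $1-4\vartheta$.

It remains to show that $\|\Pi(y)-b_0\|\le(1+\vartheta)\|y-b_0\|_{(2m)}$ whenever $\|b_0\|_0\le s$ and $\|b_0\|\le K$. Projection onto the ball does not increase the distance to $b_0$, so we may ignore it and assume $m<p$. Let $I$ be the set of retained entries, $S$ the support of $b_0$, and $j=|S\setminus I|$. Then $|I\setminus S|\ge m-s+j$. Every retained entry is at least as large in absolute value as every discarded one, so
$$
\|y_{S\setminus I}\|^2\le\frac j{m-s+j}\|y_{I\setminus S}\|^2\le\frac sm\|y-b_0\|_{(2m)}^2.
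$$
The claim follows from $y_I-b_0=(y-b_0)_{I\cup S}-y_{S\setminus I}$. Apply it to $y=b-\tau G$, and use $(1+\vartheta)(1-4\vartheta)\le1-3\vartheta$. □

### B.2 Proof of Lemma 3.2

Let $\mathcal M$ be a union of $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{2m,p\}$. It can be chosen with $\log|\mathcal M|\le Cnr_n^2$, and $\|y\|_{(2m)}\le2\max_{a\in\mathcal M}a'y$. Put $\hat\sigma^2=\max_{a\in\mathcal M}\mathbb E_n(a'X)^2$. Assumption 3 gives $E\exp(n\hat\sigma^2/K^2)\le2^n|\mathcal M|$, so $E\hat\sigma^2\le C$ by Jensen's inequality.

For fixed supports of $b$ and $g$, the events are intersections of at most three half-spaces in dimension $2m+2$. Their VC index is at most $Cm$. Their covering number in $L^2(Q)$ at radius $\epsilon<1$ is thus at most $(C/\epsilon)^{Cm}$, for any probability measure $Q$ (Van der Vaart and Wellner (1996), Theorem 2.6.4).

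Take $Q$ to be the empirical measure reweighted by $(a'X)^2$, and sum over supports and over $a\in\mathcal M$. The class of functions $a'X1_A$ then has empirical $L^2$ entropy at most $Cnr_n^2\log(e/\epsilon)$ at radius $\epsilon\hat\sigma$. Symmetrization and Dudley's inequality (ibid., Lemma 2.3.1 and Corollary 2.2.8) give
$$
EZ_n\le Cr_n\,E\hat\sigma\int_0^1\sqrt{\log(e/\epsilon)}\,d\epsilon\le Cr_n.\qquad\square
$$

### B.3 Proof of Lemma A.1

(i) We have $e_j'=-\phi h_j$ and $(\phi h_j)'=-\sqrt{j+1}\,\phi h_{j+1}$. Cramér's inequality gives $|\phi h_j|\le1$. Therefore
$$
|e_j^{(k)}|\le\sqrt{(j+k-1)!/j!}\le\sqrt{(k-1)!}\,\binom{j+k-1}j.
$$
Multiply by $Ar^j$ and sum over $j$.

(ii) By (i), $f$ is real analytic on $\mathbb R$, so it vanishes identically. Then $\sum_ja_jh_j=-f'/\phi=0$. This series converges in $L^2(\phi)$, so all $a_j$ vanish.

(iii) The sequences $(\int\varphi e_k)_k$ form a subspace of $\ell_1$ with weights $(1+k)\bar\rho^k$. A continuous functional that annihilates this subspace is a sequence with $|a_k|\le C(1+k)\bar\rho^k$ and $\sum_ka_ke_k=0$ on $I$. By (ii), it is zero. The subspace is therefore dense, by the Hahn–Banach theorem. □

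### B.4 Proof of Lemma A.2

Let $\phi_r(t,z)$ be the standard bivariate normal density with correlation $r$. Put $\xi=(t+z)^2/8$, $\zeta=(t-z)^2/8$ and $w(r)=(1+r)/(1-r)$. Direct calculation gives
$$
\phi_r(t,z)=\frac{e^{-\xi-\zeta}}{2\pi\sqrt{1-r^2}}\,\Lambda(w(r)),\qquad \Lambda(w)=\exp(-\zeta w-\xi/w). \tag{B.2}
$$

**Part (i).** It suffices to treat $y_+=\bar u$, since for fixed $\lambda$ the quantity $\mathcal E(\lambda)$ is continuous in $y_+$. The interior of the rectangle then lies in $\{t<z_0<z\}$, where $z_0=\Phi^{-1}(\underline v)$.

As $\rho\uparrow1$, the six quantities in $\|S_\rho\|_*$ tend to zero almost everywhere. Five of them are probabilities or conditional probabilities, up to sign, and so are bounded. The sixth is minus the copula density. By (B.2), its squared integral is at most
$$
\frac C{1-\rho}\iint_{t<z_0<z}e^{-(z-t)^2/\{2(1-\rho)\}}\,dt\,dz=\frac C{1-\rho}\int_0^\infty xe^{-x^2/\{2(1-\rho)\}}\,dx=C.
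$$
Hence $S_\rho\to0$ weakly in the Hilbert space defined by $\|\cdot\|_*$. Equivalently, $W_\rho\to y(1-v)$ weakly.

Let $\psi$ be orthogonal to $W_\rho$ for all $\rho\in[0,\bar\rho]$. By (2.3) and Cramér's inequality, $\langle\psi,W_\rho\rangle_*$ is a power series in $\rho$ with bounded coefficients. It therefore vanishes on $[0,1)$, and $\psi$ is orthogonal to $y(1-v)$. So $y(1-v)$ lies in the closed span of $\{W_\rho:0\le\rho\le\bar\rho\}$.

**Part (ii).** Plackett's (1954) identity states that $W_\rho=\int_0^\rho\phi_r\,dr$. On our rectangle $y<v$, so
$$
y(1-v)=\min(y,v)-yv=\int_0^1\phi_r\,dr. \tag{B.3}
$$
Choose a complex neighborhood $\mathcal O$ of the rectangle, in the variables $(t,z)$, on which $|\xi|,|\zeta|\le B$ and $\operatorname{Re}\zeta\ge\zeta_0>0$. On $\mathcal O$ we have $|\Lambda(w)|\le e^{B-\zeta_0w}$ for $w\ge1$. In particular, the integrals above are holomorphic there. All the following bounds are uniform on $\mathcal O$.

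Let $P(w)=\sum_{j\le k}(-\zeta w-\xi/w)^j/j!$. For $1\le w\le k/(4B)$,
$$
|\Lambda(w)-P(w)|\le\sum_{j>k}\frac{(2Bw)^j}{j!}\le\Big(\frac{2eBw}k\Big)^k.
$$
Take $2k+1$ equally spaced nodes $w_i=w(\rho_i)$ spanning $[1,w(\bar\rho)]$, and put $\tilde L_i(w)=(w_i/w)^kL_i(w)$. Since $w^kP(w)$ is a polynomial of degree at most $2k$, we have $P(w)=\sum_i\tilde L_i(w)P(w_i)$. By (A.1), $\sum_i|\tilde L_i(w)|\le(Cw)^k$ for $w\ge1$. Thus, for a small constant $a>0$, all large $k$, and $1\le w\le ak$,
$$
\Big|\Lambda(w)-\sum_i\tilde L_i(w)\Lambda(w_i)\Big|\le\Big(\frac{Cw}k\Big)^k+(Cw)^k\Big(\frac Ck\Big)^k\le2e^{-k}.
$$

Insert this approximation in (B.2) and (B.3) where $w(r)\le ak$. On the remaining range, use $|\Lambda(w(r))|\le e^{B-\zeta_0ak}$. Since $(1-r^2)^{-1/2}$ is integrable, we obtain real numbers $A_i$, independent of $(t,z)$, with
$$
\Big|\int_0^1\phi_r\,dr-\sum_iA_i\phi_{\rho_i}\Big|\le Ce^{-ck},\qquad\sum_i|A_i|\le(C_2k)^k.
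$$

Finally, $\phi_{\rho_i}$ is the derivative of $W_\rho$ at $\rho_i$. Replace it by a one-sided difference quotient inside $[0,\bar\rho]$ with step $(eC_2k)^{-k}$. Because $\partial_r\phi_r$ is bounded for $r\in[0,\bar\rho]$, this adds an error of at most $Ce^{-k}$. The result has the form $\int W_\rho\,d\lambda$, with
$$
\|\lambda\|\le2e^k(C_2k)^{2k}\le k^{3k}
$$
for large $k$. Cauchy's estimates on $\mathcal O$ bound the derivatives of the error up to order two by $Ce^{-ck}$ on the rectangle. The change from scores to levels is smooth there, so $\mathcal E(\lambda)\le e^{-c_2k}$ for large $k$. □
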